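# Learning Sparse Additive Models with Interactions of Arbitrary Order in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function of $d$ independent variables whose ANOVA decomposition has at most $k$ nonconstant components. We consider the problem of finding, from noisy point queries, the sets of variables on which these components depend. Existing guarantees for nonparametric components are exponential in the interaction order. We give an algorithm whose cost is polynomial in all parameters, with no restriction on the order and no smoothness assumption. It returns at most $2k$ sets, which include the support of every component of variance at least $\tau$. If all components have variance at least $\tau$, a second polynomial-time stage determines the model up to $o(k)$ undecided sets. The main tool is a determinant inequality for the inclusion matrix of a set system. We also prove two lower bounds. Deciding every set with polynomially many queries is equivalent to an open problem on inclusion–exclusion formulas. If only the maximal interactions are few, no algorithm with polynomially many queries and a polynomial list exists.

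## 1 Introduction

Recovering a function of $d$ variables from its values takes exponentially many samples in $d$, unless the function has structure beyond smoothness. A common assumption is that $f$ is a sum of few terms, each involving a subset of the variables:

$$f(\mathbf x)=\phi_\emptyset+\sum_{S\in\mathcal S}\phi_S(\mathbf x_S),\qquad |\mathcal S|\le k. \tag{1.1}$$

The main difficulty is that the family $\mathcal S$ is unknown.

Tyagi, Kyrillidis, Gärtner and Krause [16] showed how to find $\mathcal S$ from point queries when the order $r=\max_{S\in\mathcal S}|S|$ is two and the components are $C^3$. They asked for extensions to higher orders and rougher components. They also asked for non-local sampling schemes, since finite differences amplify noise. Tyagi and Vybíral [17] gave such a scheme for Hölder components, at a cost exponential in $r$.

It is natural to ask whether this exponential cost is necessary. The family $\mathcal S$ is described by about $kr\log d$ bits. On the Boolean cube, where each component is a multiple of one character, the Goldreich–Levin algorithm [7, 9] finds $\mathcal S$ in polynomial time for every $r$. For continuous variables, however, each component ranges over an infinite-dimensional space. The usual way to separate it from the other components is an alternating sum with $2^r$ terms.

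We show that the exponential cost can be avoided on every product probability space, when (1.1) is the orthogonal ANOVA decomposition of $f$.

### 1.1 Our contributions

Let $s\le\min\{d,kr\}$ be the number of variables on which $f$ depends. We normalize $f$ and the noise to have unit size.

1. We find a list of at most $2k$ sets that contains every $S$ with $\operatorname{Var}\phi_S\ge\tau$. This takes polynomial time and $\tilde O(\tau^{-2}(s\log d+sk^3+k^5))$ noisy queries (Theorem 2). The order may be as large as $d$, and the sets may overlap or be nested in any way.

2. If every component has variance at least $\tau$, we find in polynomial time families $\widehat{\mathcal S}_0\subseteq\mathcal S\subseteq\widehat{\mathcal S}_1$ that differ in $O(k\log\log k/\log k)$ sets (Theorem 3). We recover $\mathcal S$ exactly in polynomial time if each variable occurs in at most $2^{\sqrt{\log k}}$ components (Theorem 4).

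3. We do not obtain exact recovery in polynomial time for all $\mathcal S$. We prove that it is possible with polynomially many queries if and only if all set systems have inclusion–exclusion formulas of polynomial weight (Theorem 5).

4. It matters that $k$ counts all ANOVA components. If it counts only the maximal ones, then the number of queries or the length of the list must be $d^{\Omega(\log d/\log\log d)}$, even with $k$ and $1/\tau$ polynomial in $d$ (Theorem 6).

### 1.2 Related work

**Additive models with interactions.** The scheme of [17] spends on the order of $c_r^{\,r}r^2|\mathcal S_r|^2\log^2d$ queries on the interactions $\mathcal S_r$ of order $r$, where $c_r$ grows like $\sqrt r$. It assumes that interactions of different orders use disjoint variables. Dalalyan, Ingster and Tsybakov [4] give minimax estimation rates for general orders, using an estimator that is not computationally efficient. Owen [12] estimates the variance of one given component of order $r$ with about $2^{r/2}$ evaluations per Monte Carlo sample.

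**Sparse Möbius transforms.** We reduce our problem to recovering a sparse nonnegative vector from approximate values of its sums over subsets. Given exact values, Chakrabarty and Huang [2] solve this in polynomial time. Erginbas, Kang, Polito and Ramchandran [5] do so with a nearly optimal number of queries. These algorithms rely on back-substitution in an inclusion matrix, which can amplify errors exponentially in $k$ [6, Example 2.6]. Kang et al. [8] allow noise, but assume randomly placed interactions of low order.

**Stable inclusion–exclusion.** Goaoc et al. [6] construct inclusion–exclusion formulas of quasi-polynomial weight for arbitrary set systems, and prove a nearly quadratic lower bound. Wigderson and Yehudayoff [18] obtain related $k^{O(\log k)}$ bounds for population recovery. These results lead to quasi-polynomial algorithms for our problem. To our knowledge, no polynomial bound was known.

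### 1.3 Overview of methods used

The variance of $\mathbb E[f\mid\mathbf x_T]$ can be estimated at a cost that does not depend on $|T|$. It equals the total variance of the components with $S\subseteq T$. These numbers are the only information about $f$ that we use to find $\mathcal S$.

As in [7, 9, 18], we add one variable at a time, doubling a list of candidates and then pruning it. We do not estimate the variance of each candidate, because that problem may be badly conditioned. Instead, we test whether the candidate's inclusion vector lies close to the range of a certain matrix of rank at most $k$. Inclusion vectors of distinct candidates span a parallelepiped of volume at least one. Hence only a few of them can pass the test, whatever the conditioning.

The same volume bound shows that more than half of the members of any set system have a stable inversion formula. A reweighting argument raises this fraction to $1-o(1)$.

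**Outline of the paper.** Section 2 states the problem. Sections 3 and 4 present the two stages of the algorithm, and Section 5 shows how to evaluate individual components. Section 6 contains the lower bounds, and Sections 7 and 8 discuss the results. Proofs are in the appendix.

## 2 Notation and problem setup

**Notation.** We write $[d]=\{1,\dots,d\}$, with $d\ge2$, and $T^c=[d]\setminus T$. Logarithms are natural unless a base is shown. The notation $\tilde O$ hides factors polylogarithmic in $k$, $s$, $\log d$ and $1/\delta$, where $\delta$ is the failure probability. We write $\succeq$ for the positive semidefinite order. Running times count real arithmetic operations, including square roots.

**Model uniqueness.** Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product probability measure whose factors we can sample. Every $f\in L_2(\mu)$ has a unique decomposition $f=\sum_{S\subseteq[d]}\phi_S$ in which $\phi_S$ depends only on $\mathbf x_S$ and has mean zero in each of those variables. The components are orthogonal, and $\mathbb E[f\mid\mathbf x_T]=\sum_{S\subseteq T}\phi_S$; see [11, §8.3]. Put

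$$\mathcal S=\{S\ne\emptyset:\phi_S\ne0\},\qquad w_S=\|\phi_S\|_2^2,\qquad P(T)=\sum_{S\in\mathcal S,\ S\subseteq T}w_S .$$

The number $P(T)=\operatorname{Var}\mathbb E[f\mid\mathbf x_T]$ is the closed Sobol' index of $T$.

**Goals.** Given $\tau\in(0,1]$, we first want a short list containing $\mathcal S_\tau=\{S\in\mathcal S:w_S\ge\tau\}$. We then want to decide which members of the list belong to $\mathcal S$.

**Assumption 1.** We have $|\mathcal S|\le k$ and $|\bigcup_{S\in\mathcal S}S|\le s$ for known $k,s\ge1$. The value $s=d$ is always admissible.

**Assumption 2.** A query at $\mathbf x$ returns $f(\mathbf x)+\xi+e$. The stochastic errors $\xi$ are i.i.d. with mean zero. The errors $e$ may be adversarial, with $|e|\le\beta$. After rescaling, $\|f\|_4+\|\xi\|_4\le1$.

The next assumption is not used in Section 3.

**Assumption 3.** Every $S\in\mathcal S$ has $w_S\ge\tau$.

## 3 Sampling scheme for screening the interactions

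### 3.1 Analysis given approximate indices

Suppose for now that we can obtain any $P(T)$ to a requested additive accuracy.

**The pruning test.** Let $J\subseteq[d]$, and let $\mathcal L$ be a list of $n$ distinct subsets of $J$. For $R\subseteq J$, define the inclusion vector
$$\mathbf z_R=(\mathbb 1[R\subseteq T])_{T\in\mathcal L}\in\mathbb R^n.$$
The matrix with entries $G_{T,T'}=P((T\cap T')\cup J^c)$, for $T,T'\in\mathcal L$, satisfies

$$\mathbf G=\sum_{S\in\mathcal S}w_S\,\mathbf z_{S\cap J}\mathbf z_{S\cap J}^{\top}. \tag{3.1}$$

This holds whether or not the sets $S\cap J$ belong to $\mathcal L$.

For $0<\theta<1$, the routine $\mathrm{Prune}(\mathcal L,J,\theta)$ obtains a symmetric matrix $\widehat{\mathbf G}$ whose entries are within $\theta\tau/(2n)$ of those of $\mathbf G$. It returns the sets $R\in\mathcal L$ for which

$$\widehat{\mathbf G}+\tfrac12\theta\tau\,\mathbf I\ \succeq\ \tau\,\mathbf z_R\mathbf z_R^\top . \tag{3.2}$$

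**Lemma 1.** *Prune keeps every $R\in\mathcal L$ of the form $S\cap J$ with $S\in\mathcal S_\tau$. The number $m$ of sets it keeps satisfies $(2\theta)^m\ge(\theta/n)^k$. In particular, $m\le k\log_2(4n)$ if $\theta=1/4$, and $m\le2k$ if $\theta=1/(4n)$.*

**Remark 1.** Identity (3.1) is the Lindström–Wilf factorization of a meet matrix [10, 19]. The test (3.2) is a form of Capon's estimator [1] and is related to MUSIC [13]. The point of Lemma 1 is that it bounds the output without any incoherence or separation condition.

**Algorithm 1 (screening).**

1. Bisect $[d]$ recursively. At a block $U$, estimate $P([d])-P(U^c)$, obtaining each term to accuracy $\tau/8$. Discard $U$ if the estimate is below $\tau/2$. Otherwise split $U$, or record it if it is a singleton. Let $i_1,\dots,i_{s'}$ be the recorded variables, and put $J_t=\{i_1,\dots,i_t\}$.
2. Set $\mathcal L_0=\{\emptyset\}$. For $t=1,\dots,s'$, set
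$$\mathcal L_t=\mathrm{Prune}\big(\mathcal L_{t-1}\cup\{R\cup\{i_t\}:R\in\mathcal L_{t-1}\},\ J_t,\ 1/4\big).$$
If some $\mathcal L_t$ is empty, return the empty list.
3. Return the nonempty members of $\mathrm{Prune}(\mathcal L_{s'},J_{s'},1/(4|\mathcal L_{s'}|))$.

**Theorem 1.** *Let $K=\lceil2k\log_2(16k)\rceil$. Under Assumption 1, Algorithm 1 returns a list $\mathcal L\supseteq\mathcal S_\tau$ with $|\mathcal L|\le2k$. It uses $O(s\log d+sK^2)$ values of $P$, and tolerates arbitrary errors of size $\tau/(8K^2)$ in these values.*

**Remark 2.** Theorem 1 is deterministic, and uses only that $w$ is sparse and nonnegative. It therefore also applies to positively weighted hypergraphs of unbounded rank under approximate additive queries.

### 3.2 Analysis for noisy point queries

We estimate the indices by the pick-freeze method [14]. Given sets $T_1,\dots,T_n$, draw $\mathbf x\sim\mu$. For each $j$, query two points that agree with $\mathbf x$ on $T_j$ and are independently redrawn elsewhere. Call the answers $Y_j$ and $Y_j'$. Let $Y_0$ be the answer at one further, independent point. When $\beta=0$, the product $Y_j(Y_l'-Y_0)$ has mean $P(T_j\cap T_l)$.

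**Lemma 2.** *Let $0<\varepsilon\le1$ and $\beta\le\varepsilon/96$. With $O(n\varepsilon^{-2}\log(2n/\delta))$ queries, one can estimate all $P(T_j\cap T_l)$ to accuracy $\varepsilon$, with probability at least $1-\delta$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\beta\le\tau/(768K^2)$. With probability at least $1-\delta$, Algorithm 1, implemented by Lemma 2, returns at most $2k$ sets that include all of $\mathcal S_\tau$, after*
$$\tilde O\big(\tau^{-2}(s\log d+sk^3+k^5)\big)$$
*queries.*

**Computational complexity.** Apart from generating query points and averaging, the algorithm performs $O(sK)$ semidefiniteness tests on matrices of size at most $2K$. Its running time is polynomial in $d$, $k$, $1/\tau$ and $\log(1/\delta)$.

**Remark 3.** Exact sparsity is not required. Further components of total variance at most $\tau/(16K^2)$ change each $P(T)$ by at most that amount. Theorem 2 continues to hold for such $f$ if the estimation errors and the bound on $\beta$ are halved.

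## 4 Sampling scheme for identifying the interactions

Under Assumption 3, the list $\mathcal L$ from Section 3 contains all of $\mathcal S$. It remains to remove its spurious members.

### 4.1 Isolating formulas

A *formula* is an expression $q(R)=\sum_Tc_T\mathbb 1[R\subseteq T]$. Its *weight* is $\sum_T|c_T|$. It *isolates $S$ in $\mathcal L$* if $q(R)=\mathbb 1[R=S]$ for all $R\in\mathcal L$. When $\mathcal S\subseteq\mathcal L$, such a formula gives

$$w_S=\sum_Tc_TP(T), \tag{4.1}$$

and its weight bounds the amplification of errors in $P$.

**Lemma 3.** *Let $\mathcal L$ be any family of $n$ distinct sets.*

*(a) For every integer $j\ge1$, all but fewer than $2^{-j}n$ members have isolating formulas of weight at most $n^{2j-1}$. These formulas use only sets $T\cap T'$ with $T,T'\in\mathcal L$.*

*(b) If $n\ge3$, all but at most $n(9+\log\log n)/\log n$ members $S$ have isolating formulas of weight at most $2n^{7/2}$. These formulas use only sets $S\cap T\cap T'$ with $T,T'\in\mathcal L$.*

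*In both cases the formulas can be computed in polynomial time.*

### 4.2 Almost exact recovery

**Algorithm 2 (identification).**

1. Compute the formulas of Lemma 3(b) for the output $\mathcal L$ of Algorithm 1. Call a member *undecided* if it receives no formula. If $|\mathcal L|<3$, all members are undecided.
2. For every other member $S$, estimate $w_S$ to accuracy $\tau/3$ using (4.1). Put $S$ in $\widehat{\mathcal S}_0$ if the estimate is at least $\tau/2$.
3. Let $\widehat{\mathcal S}_1$ consist of $\widehat{\mathcal S}_0$ and the undecided sets.

**Theorem 3.** *Suppose Assumptions 1–3 hold, with $k\ge3$ and $\beta\le c\,\tau k^{-7/2}$ for a small absolute constant $c>0$. With probability at least $1-\delta$, Algorithms 1 and 2 return families with*
$$\widehat{\mathcal S}_0\subseteq\mathcal S\subseteq\widehat{\mathcal S}_1,\qquad|\widehat{\mathcal S}_1\setminus\widehat{\mathcal S}_0|=O\Big(\frac{k\log\log k}{\log k}\Big).$$
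*Algorithm 2 uses $\tilde O(k^9\tau^{-2})$ queries and polynomial time.*

### 4.3 Exact recovery

Let $\rho\ge1$ bound the number of members of $\mathcal S$ that contain any one variable. This is the analogue of the degree parameter in [16].

**Theorem 4.** *Put $\Lambda=2(\rho+1)^{2\lceil\log_2(\rho+1)\rceil}$. Suppose Assumptions 1–3 hold with $\beta\le\tau/(288\Lambda)$. Given a list of at most $2k$ nonempty sets containing $\mathcal S$, one can recover $\mathcal S$ exactly with probability at least $1-\delta$, using $\tilde O(k\rho^2\Lambda^2\tau^{-2})$ queries. The running time is polynomial in $d$ and the number of queries.*

This bound is polynomial when $\rho\le2^{\sqrt{\log k}}$. One can always take $\rho\le k$, so it is at most quasi-polynomial in general.

## 5 Evaluating individual components of the model

An isolating formula also gives access to the component itself. Let $\mathcal S\subseteq\mathcal L$, and let $(c_T)$ isolate $S$ in $\mathcal L$ with weight $W$. Given a point $\mathbf x$, draw $T$ with probability $|c_T|/W$. Query a point that agrees with $\mathbf x$ on $T$ and is redrawn elsewhere, and also query an independent point. With answers $Y$ and $Y_0$, report $W\operatorname{sign}(c_T)(Y-Y_0)$.

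**Proposition 1.** *Let $\beta=0$, and let $\widehat\phi_S(\mathbf x)$ be the mean of $N$ independent reports. Then $\widehat\phi_S(\mathbf x)$ is unbiased for $\phi_S(\mathbf x_S)$ at almost every $\mathbf x$. Its mean squared error, averaged over $\mathbf x\sim\mu$, is at most $4W^2/N$.*

Every component indexed by $\widehat{\mathcal S}_0$ can therefore be evaluated at polynomial cost, whatever its order.

## 6 Lower bounds

In this section $\mu$ is uniform on $[0,1]^d$, the noise is $\mathcal N(0,1/9)$, $\beta=0$, and $\|f\|_4\le1/2$. Assumption 2 then holds. Algorithms may be adaptive and randomized, and must succeed with probability at least $3/4$.

### 6.1 Exact recovery

**Theorem 5.** *Suppose that some member of a family of $n\ge2$ sets has no isolating formula of weight less than $W$. Then exact recovery of $\mathcal S$, under Assumptions 1–3 with $d=k=s=n$ and $\tau=1/(600n)$, requires at least $\sqrt W/7$ queries.*

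Conversely, suppose isolating formulas of polynomial weight always exist. A basic solution of the linear program that minimizes the weight has at most $n$ terms. Theorem 2 and (4.1) then give exact recovery with polynomially many queries.

Isolating $S$ amounts to writing an inclusion–exclusion formula for the union of the sets $\{R\in\mathcal L:R\subseteq S\setminus\{i\}\}$, $i\in S$. Every Venn diagram arises in this way. Exact recovery with polynomially many queries is thus equivalent to a polynomial bound on the $\ell_1$ norm of the formulas studied in [6]. No such bound is known.

### 6.2 Counting only the maximal interactions

One could instead write $f=\sum_{j\le k}g_j(\mathbf x_{S_j})$ with unrestricted $g_j$. Such a function has at most $k$ maximal interactions, but may have many components below them.

**Theorem 6.** *Let $d$ be even and sufficiently large. Consider functions for which $\mathcal S$ has $d/2+1$ inclusion-maximal members, each with $w_S\ge d^{-5}$. If an algorithm makes at most $Q$ queries and returns at most $Q$ sets that include all the maximal members, then*
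$$Q>d^{\frac12\lfloor\log d/\log\log d\rfloor}.$$

In particular, the Goldreich–Levin theorem, which needs no sparsity on the Boolean cube, does not extend to arbitrary functions on $[0,1]^d$.

## 7 Discussion

**Fixed order.** For small $r$, the specialized schemes of [16, 17] can use fewer queries than ours. The hypotheses also differ. Those papers require smoothness and ask that a component, or one of its derivatives, be large somewhere. We ask that its variance be large, and need no smoothness. A sum of $m$ arbitrary functions of $r$ variables has at most $2^rm$ ANOVA components, so Theorem 2 applies to it with $k=2^rm$.

**The anchored decomposition.** The decomposition used in [17] is anchored at the origin, and our result has no analogue for it. Put $y_i=\mathbb 1[x_i>1/2]$ and $g_U=\prod_{i\notin U}y_i\prod_{i\in U}(1-y_i)$. This function has $k=2^{|U|}$ anchored components, each of supremum norm one. Different $U$ give disjoint supports. Finding $U$ therefore takes on the order of $\binom d{\log_2k}$ queries, even without noise.

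## 8 Concluding remarks

The interactions of a sparse ANOVA model can be screened, and almost all of them identified, in polynomial time at every order. We have not optimized the exponents of $k$, and the best dependence on $k$ remains open. So does exact recovery in polynomial time, which by Theorem 5 requires progress on inclusion–exclusion formulas. Finally, our scheme is adaptive, and we do not know how many rounds of adaptivity are needed.

## Appendix A. Proofs for Section 3

We use the following fact repeatedly. For $\mathcal E\subseteq\mathcal L$, let $\mathbf Z_{\mathcal E}$ be the matrix with columns $\mathbf z_R$, $R\in\mathcal E$. Order the sets by increasing cardinality. The rows of $\mathbf Z_{\mathcal E}$ indexed by $\mathcal E$ then form a triangular matrix with unit diagonal. By the Cauchy–Binet formula,

$$\det(\mathbf Z_{\mathcal E}^\top\mathbf Z_{\mathcal E})\ge1. \tag{A.1}$$

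### A.1 Proof of Lemma 1

The entrywise accuracy gives $\|\widehat{\mathbf G}-\mathbf G\|\le\theta\tau/2$ in operator norm. Hence
$$\mathbf G\preceq\widehat{\mathbf G}+\tfrac12\theta\tau\mathbf I\preceq\mathbf G+\theta\tau\mathbf I .$$
If $R=S\cap J$ with $w_S\ge\tau$, then $\mathbf G\succeq\tau\mathbf z_R\mathbf z_R^\top$ by (3.1), so $R$ is kept.

Let $\mathbf\Pi$ be the orthogonal projection onto $\ker\mathbf G$. By (3.1), $\mathbf I-\mathbf\Pi$ has rank at most $k$. If $R$ is kept, then $\mathbf G+\theta\tau\mathbf I\succeq\tau\mathbf z_R\mathbf z_R^\top$. Evaluating both quadratic forms at $\mathbf\Pi\mathbf z_R$ gives $\theta\|\mathbf\Pi\mathbf z_R\|^2\ge\|\mathbf\Pi\mathbf z_R\|^4$. Thus $\|\mathbf\Pi\mathbf z_R\|^2\le\theta$.

We may assume $m\ge1$. Let $\mathbf Z$ have the $m$ kept vectors as columns, and put
$$\mathbf A=\mathbf\Pi+\sqrt{\theta/n}\,(\mathbf I-\mathbf\Pi).$$
Since $\|\mathbf z_R\|^2\le n$, every column of $\mathbf{AZ}$ has squared norm at most $2\theta$. Hadamard's inequality gives $\det(\mathbf Z^\top\mathbf A^2\mathbf Z)\le(2\theta)^m$.

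Now write $\mathbf Z=\mathbf{UB}$, where $\mathbf U$ has orthonormal columns and $\mathbf B$ is square. The matrix
$$\mathbf U^\top\mathbf A^2\mathbf U=\mathbf I-(1-\theta/n)\,\mathbf U^\top(\mathbf I-\mathbf\Pi)\mathbf U$$
has all its eigenvalues in $[\theta/n,1]$, and at most $k$ of them differ from one. By (A.1), $(\det\mathbf B)^2\ge1$. Therefore $\det(\mathbf Z^\top\mathbf A^2\mathbf Z)\ge(\theta/n)^k$, which proves the inequality.

For $\theta=1/4$ it reads $2^m\le(4n)^k$. For $\theta=1/(4n)$ it reads $(2n)^m\le(2n)^{2k}$. ∎

### A.2 Proof of Theorem 1

We have $P([d])-P(U^c)=\sum_{S\in\mathcal S:\,S\cap U\ne\emptyset}w_S$, and Step 1 estimates this within $\tau/4$. It therefore discards every block that contains no active variable. It keeps every block that meets a member of $\mathcal S_\tau$. At most $s$ blocks survive at each depth, so Step 1 uses $O(s\log d)$ values. Moreover $s'\le s$, and every $S\in\mathcal S_\tau$ is contained in $J_{s'}$.

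We claim that $|\mathcal L_t|\le K$, and that $S\cap J_t\in\mathcal L_t$ for all $S\in\mathcal S_\tau$. This holds for $t=0$. If it holds for $t-1$, the doubled list has at most $2K$ members and contains each $S\cap J_t$. By Lemma 1 these sets are kept, and $|\mathcal L_t|\le k\log_2(8K)$.

Put $x=\log_2(16k)\ge4$. Then $K\le4kx$, so $8K\le16k\cdot2x\le2^{2x}$. Hence $k\log_2(8K)\le2kx\le K$, which proves the claim.

By Lemma 1, Step 3 keeps $\mathcal S_\tau$ and leaves at most $2k$ sets. Each call to Prune uses $O(K^2)$ values. The permitted error is at least $\tau/(16K)$ in Step 2 and at least $\tau/(8K^2)$ in Step 3. ∎

### A.3 Proof of Lemma 2

Let $Y_j,Y_l',Y_0$ denote the answers before the adversarial errors are added. Conditioning on $\mathbf x$ and using orthogonality,
$$\mathbb E[Y_jY_l']=\mathbb E\big[\mathbb E[f\mid\mathbf x_{T_j}]\,\mathbb E[f\mid\mathbf x_{T_l}]\big]=\phi_\emptyset^2+P(T_j\cap T_l).$$
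Also $\mathbb E[Y_jY_0]=\phi_\emptyset^2$. Thus $X=Y_j(Y_l'-Y_0)$ has mean $P(T_j\cap T_l)$. By Cauchy–Schwarz and Assumption 2, $\mathbb EX^2\le4$.

The adversarial errors change $X$ by at most
$$D=\beta|Y_l'-Y_0|+2\beta|Y_j|+2\beta^2,$$
and $\mathbb ED\le6\beta\le\varepsilon/16$.

Average over a block of $\lceil128/\varepsilon^2\rceil$ independent repetitions. By Chebyshev's inequality, the average of $X$ is within $\varepsilon/2$ of its mean with probability at least $7/8$. By Markov's inequality, the average of $D$ is at most $\varepsilon/2$ with probability at least $7/8$. These events do not depend on the adversary and are independent across blocks.

The median of $O(\log(2n/\delta))$ block averages is therefore accurate to $\varepsilon$ with probability at least $1-\delta/n^2$. Each repetition uses $2n+1$ queries and serves all pairs $(j,l)$. A union bound completes the proof. ∎

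### A.4 Proof of Theorem 2

A single value of $P$ is the case $n=1$ of Lemma 2. For Prune, apply the lemma to the sets $T\cup J^c$, $T\in\mathcal L$, and symmetrize the result. There are $O(s\log d)$ calls in all. Give each call fresh samples and an equal share of the failure probability.

If all calls succeed, Theorem 1 applies. Step 1 costs $\tilde O(s\tau^{-2}\log d)$ queries. Each of the at most $s$ rounds of Step 2 costs $\tilde O(K^3\tau^{-2})$, and Step 3 costs $\tilde O(K^5\tau^{-2})$. ∎

## Appendix B. Proofs for Sections 4 and 5

Multiplying a formula by $\mathbb 1[R\subseteq S]$ replaces each set $T$ in it by $T\cap S$. The result is a formula of no greater weight.

### B.1 Proof of Lemma 3

**An orthogonalization step.** Suppose we are given numbers $\pi_R\ge1$ for $R\in\mathcal L$, and formulas $q_T$ of weight at most $\omega$ for $T\in\mathcal L$. Suppose that $q_T(T)\ne0$, and that $q_T(R)=0$ unless $R\subseteq T$. Order $\mathcal L$ by increasing cardinality. The matrix $\mathbf Q$ with entries $Q_{T,R}=\sqrt{\pi_R}\,q_T(R)$ is then triangular and invertible.

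Let $\mathbf u_S$ be the component of column $S$ orthogonal to the earlier columns, and put $\Delta_S=\|\mathbf u_S\|$. Then

$$\prod_S\Delta_S^2=\prod_TQ_{T,T}^2,\qquad\sum_S\Delta_S^2\le\|\mathbf Q\|_F^2 . \tag{B.1}$$

Consider the formula
$$q(R)=\mathbb 1[R\subseteq S]\ \frac{\sqrt{\pi_S}}{\Delta_S^2}\sum_Tu_S(T)\,q_T(R).$$
For $R\in\mathcal L$, the sum equals $\pi_R^{-1/2}$ times the inner product of $\mathbf u_S$ with column $R$. It vanishes if $R\subsetneq S$, because such an $R$ precedes $S$. For $R=S$ it equals $\pi_S^{-1/2}\Delta_S^2$. Hence $q$ isolates $S$. By Cauchy–Schwarz, its weight is at most

$$\omega\sqrt{n\pi_S}\,/\Delta_S . \tag{B.2}$$

**Proof of (a).** Take $\pi_R=1$ and $q_T(R)=\mathbb 1[R\subseteq T]$. Each $\Delta_S^2$ is at most $n$, and the product of these numbers is one. So fewer than half of them are below $1/n$. By (B.2), more than half of the members have isolating formulas of weight at most $n$. This is the case $j=1$.

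Suppose that after $j$ rounds the members of $\mathcal D\subseteq\mathcal L$ have isolating formulas $p_R$ of weight at most $n^{2j-1}$. Apply the case $j=1$ to $\mathcal L\setminus\mathcal D$, if it is nonempty. More than half of its members $S$ receive a formula $q$ of weight at most $n$ that isolates $S$ in $\mathcal L\setminus\mathcal D$. The formula
$$q-\sum_{R\in\mathcal D}q(R)\,p_R$$
isolates $S$ in $\mathcal L$. Since $|q(R)|\le n$, its weight is at most $n+(n-1)n\cdot n^{2j-1}\le n^{2j+1}$. All the sets used are pairwise intersections of members of $\mathcal L$.

**Proof of (b).** We choose $\pi$ and $q_T$ so that the rows of $\mathbf Q$ have norm at most one, while most diagonal entries have square at least $1/F$, where $F=\log n>1$. The choice is made by adjusting leverage scores, a device used in a different form in [3].

*Choosing the weights.* Put
$$\mathbf M=\mathbf I+\sum_{R\in\mathcal L}\pi_R\mathbf z_R\mathbf z_R^\top,\qquad\ell_R=\pi_R\,\mathbf z_R^\top\mathbf M^{-1}\mathbf z_R .$$
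Start with all $\pi_R=1$. While some $R$ has $\ell_R<1/F$ and $\pi_R<2n^4$, double $\pi_R$. The process stops after $O(n\log n)$ steps, with all $\pi_R<4n^4$.

Doubling $\pi_R$ increases $\mathbf M$. It therefore multiplies $\ell_R$ by at most two and increases no other score. At the end, every $R$ with $\pi_R>1$ thus has $\ell_R<2/F$. Let $\mathcal E=\{R:\pi_R\ge2n^4\}$. Every $R\notin\mathcal E$ has $\ell_R\ge1/F$.

*Bounding $|\mathcal E|$.* Let $\mathbf M_1=\sum_{\pi_R>1}\pi_R\mathbf z_R\mathbf z_R^\top$. Since $\mathbf M\preceq\mathbf M_1+2n^2\mathbf I$,
$$\frac{2n}F\ \ge\ \sum_{\pi_R>1}\ell_R=\operatorname{tr}(\mathbf M^{-1}\mathbf M_1)\ \ge\ \operatorname{tr}\big((\mathbf M_1+2n^2\mathbf I)^{-1}\mathbf M_1\big).$$
The eigenvalues of $\mathbf Z_{\mathcal E}^\top\mathbf Z_{\mathcal E}$ are at most $n^2$, and by (A.1) their product is at least one. So at least half of them are at least $n^{-2}$.

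Because $\mathbf M_1\succeq2n^4\mathbf Z_{\mathcal E}\mathbf Z_{\mathcal E}^\top$, the matrix $\mathbf M_1$ has at least $|\mathcal E|/2$ eigenvalues of size at least $2n^2$. Each contributes at least $1/2$ to the last trace. Therefore $|\mathcal E|\le8n/F$.

*Choosing the formulas.* For $T\notin\mathcal E$, put
$$\mathbf c=\frac{\mathbf M^{-1}\mathbf z_T}{(\mathbf z_T^\top\mathbf M^{-1}\mathbf z_T)^{1/2}},\qquad q_T(R)=\mathbb 1[R\subseteq T]\ \mathbf c^\top\mathbf z_R .$$
Then $\|\mathbf c\|^2+\sum_R\pi_R(\mathbf c^\top\mathbf z_R)^2=\mathbf c^\top\mathbf M\mathbf c=1$. Hence $q_T$ has weight at most $\sqrt n$, and row $T$ of $\mathbf Q$ has norm at most one. Also $Q_{T,T}^2=\ell_T\ge1/F$.

For $T\in\mathcal E$, put $q_T(R)=\mathbb 1[R\subseteq T]/\sqrt{n\pi_T}$. All members of $\mathcal E$ carry the same, maximal, value of $\pi$. So row $T$ again has norm at most one, and $Q_{T,T}^2=1/n$.

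*Counting the exceptions.* Let $b$ be the number of $S$ with $\Delta_S^2<1/n$. By (B.1) and the inequality $x\le e^x$,
$$F^{-n}n^{-|\mathcal E|}\le\prod_S\Delta_S^2\le n^{-b}e^{n}.$$
Taking logarithms gives $b\log n\le n+n\log F+8n$, which is the stated bound. For every other $S$, the weight (B.2) is at most $\sqrt n\cdot\sqrt{4n^5}\cdot\sqrt n=2n^{7/2}$.

Both constructions use polynomially many operations on $n\times n$ matrices. ∎

### B.2 Proof of Theorem 3

By Theorem 2 and Assumption 3, with probability at least $1-\delta/2$ we have $\mathcal S\subseteq\mathcal L$ and $n=|\mathcal L|\le2k$.

For each $S$ that has a formula, apply Lemma 2 to the sets $S\cap T$, $T\in\mathcal L$. Use accuracy $\tau/(6n^{7/2})$ and failure probability $\delta/(2n)$. By (4.1), this gives $w_S$ within $\tau/3$. Since $w_S$ is either zero or at least $\tau$, the set $S$ is classified correctly.

Lemma 3(b) bounds the number of undecided sets. The number of queries is $\tilde O(n\cdot n\cdot n^7\tau^{-2})$. ∎

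### B.3 Proof of Theorem 4

We may assume $\rho\le k$. Process the list by increasing cardinality, and suppose that all earlier decisions are correct. For the current set $S$, choose $i\in S$. Let $\mathcal U$ consist of $S$ and the accepted sets $R$ with $i\in R\subsetneq S$. Then $|\mathcal U|\le\rho+1$.

Lemma 3(a), with $j=\lceil\log_2(\rho+1)\rceil$, gives a formula of weight at most $\Lambda/2$ that isolates $S$ in $\mathcal U$. Multiply it by
$$\mathbb 1[i\in R\subseteq S]=\mathbb 1[R\subseteq S]-\mathbb 1[R\subseteq S\setminus\{i\}].$$
Every $R\in\mathcal S$ with $i\in R\subseteq S$ lies in $\mathcal U$, so the product isolates $S$ in $\mathcal S\cup\{S\}$. It has weight at most $\Lambda$ and at most $2(\rho+1)^2$ terms.

Estimate each term to accuracy $\tau/(3\Lambda)$ by Lemma 2. Then (4.1) gives $w_S$ within $\tau/3$, which decides whether $S\in\mathcal S$. A union bound over all terms and all $S$ completes the proof. ∎

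### B.4 Proof of Proposition 1

Given $\mathbf x$, one report has mean
$$\sum_Tc_T\big(\mathbb E[f\mid\mathbf x_T]-\phi_\emptyset\big)=\sum_{R\in\mathcal S}\phi_R(\mathbf x_R)\sum_Tc_T\mathbb 1[R\subseteq T]=\phi_S(\mathbf x_S).$$
Averaged over $\mathbf x$, its second moment is $W^2\,\mathbb E(Y-Y_0)^2\le4W^2$. The $N$ reports are independent given $\mathbf x$, which gives the bound. ∎

## Appendix C. Proofs for Section 6

### C.1 Indistinguishable random functions

For a real vector $v$ indexed by the subsets of $[d]$, write $P_v(T)=\sum_{S\subseteq T}v_S$. Call $v$ *admissible* if it is nonnegative with total mass at most $1/100$.

Divide $[0,1]$ into $M$ equal cells. Independently for each $S$, take an array of i.i.d. standard Gaussians indexed by $[M]^S$. Project it onto the arrays that have mean zero along every axis, and regard the result as a step function $h_S(\mathbf x_S)$. For admissible $v$, put
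$$f_v=\sum_S\sqrt{v_S}\,h_S .$$
The summands are the ANOVA components of $f_v$.

For $S\ne\emptyset$, the variable $M^{|S|}\|h_S\|_2^2$ is chi-squared with $(M-1)^{|S|}$ degrees of freedom. Hence $\|h_S\|_2^2\to1$ in probability as $M\to\infty$. Each value $f_v(\mathbf x)$ is a centered Gaussian of variance at most $1/100$, so $\mathbb E\|f_v\|_4^4\le3\cdot10^{-4}$. For large $M$ it follows that, with probability at least $0.98$,

$$\|f_v\|_4\le\tfrac12\quad\text{and}\quad w_S\ge v_S/2\ \text{ for all }S\ne\emptyset. \tag{C.1}$$

In addition, $w_S=0$ whenever $v_S=0$.

**Lemma 4.** *Let $v,v'$ be admissible, with $|P_v(T)-P_{v'}(T)|\le\eta$ for all $T$, where $\eta>0$. For all sufficiently large $M$, the output distributions of any $Q$-query algorithm on $f_v$ and on $f_{v'}$ are within $3Q\sqrt\eta$ in total variation.*

*Proof.* Let $T$ be the set of coordinates in which $\mathbf x$ and $\mathbf x'$ lie in the same cell. Then
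$$\mathbb E[f_v(\mathbf x)f_v(\mathbf x')]=\sum_Sv_S\prod_{i\in S}\Big(\mathbb 1[i\in T]-\frac1M\Big),$$
which is within $d/M$ of $P_v(T)$. For large $M$, the two covariance kernels therefore differ by at most $2\eta$ everywhere.

For any $Q$ query points, let $\mathbf\Sigma$ and $\mathbf\Sigma'$ be the two covariance matrices of the noisy answers. Both dominate $\mathbf I/9$, and $\|\mathbf\Sigma-\mathbf\Sigma'\|\le2Q\eta$. With $\kappa=18Q\eta$, we get $\mathbf\Sigma\preceq(1+\kappa)\mathbf\Sigma'$ and $\mathbf\Sigma'\preceq(1+\kappa)\mathbf\Sigma$.

Fix the internal randomness of the algorithm. Each query point is then a function of the earlier answers, and the conditional law of the next answer is the same Gaussian as for a fixed design. Consequently the density of the answer vector $\mathbf y$ is the $\mathcal N(0,\mathbf\Sigma)$ density, with $\mathbf\Sigma$ computed at the points that $\mathbf y$ determines.

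The quantity $\mathbf y^\top\mathbf\Sigma^{-1}\mathbf y$ is the sum of the $Q$ squared standardized prediction errors, so it has mean $Q$ under $f_v$. The Kullback–Leibler divergence is thus
$$\frac12\,\mathbb E\Big[\log\frac{\det\mathbf\Sigma'}{\det\mathbf\Sigma}+\mathbf y^\top(\mathbf\Sigma'^{-1}-\mathbf\Sigma^{-1})\mathbf y\Big]\le\frac{Q\kappa+\kappa Q}2=18Q^2\eta .$$
Pinsker's inequality completes the proof. ∎

### C.2 Proof of Theorem 5

Let $\mathcal L$ be the given family. By linear programming duality, there is a vector $\nu$ supported on $\mathcal L$ that has an entry of size at least $W$ and satisfies $|P_\nu(T)|\le1$ for all $T$. Divide $\nu$ by an entry of largest absolute value. Then $\nu_{S^*}=1$ for some $S^*$, all $|\nu_R|\le1$, and $|P_\nu|\le1/W$.

Some set $J$ of at most $n-1$ coordinates distinguishes the members of $\mathcal L$. Replace each $R$ by $R\cap J$. The bound on $P_\nu$ is preserved, because the new value at $T\subseteq J$ is the old value at $T\cup J^c$. Next add one new coordinate to every member, which makes all members nonempty and again preserves the bound. We may therefore assume $d=n$.

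Put $a=1/(300n)$. Let $v$ equal $2a$ on $\mathcal L\setminus\{S^*\}$ and zero elsewhere, and let $v'=v+a\nu$. Both vectors are admissible, and all their nonzero entries are at least $a=2\tau$. Their supports differ, while $|P_v-P_{v'}|\le1/W$.

By (C.1), an exact recovery algorithm finds the correct support with probability at least $0.98\cdot\frac34$ in each case. The total variation distance between its outputs is therefore at least $0.47$. Lemma 4 gives $3Q/\sqrt W\ge0.47$, so $Q\ge\sqrt W/7$. ∎

### C.3 Proof of Theorem 6

Put $n=d/2$, $j=\lfloor\log d/\log\log d\rfloor$ and $m=\lceil10\log^2d\rceil$. Split $[d]$ into halves $J_1$ and $J_2$.

**A combination with small moments.** We use quadratically spaced nodes, as in dual polynomials for the OR function [15]. Put $p_i=i^2/(4m^2)$ for $0\le i\le m$, and
$$a_0=1,\qquad a_i=2(-1)^i\binom{2m}{m+i}\Big/\binom{2m}m\quad(1\le i\le m).$$
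Then $|a_i|\le2$. A finite difference of order $2m$ annihilates polynomials of degree below $2m$. Hence $\sum_ia_ip_i^{\,b}=0$ for integers $0\le b<m$, with the convention $0^0=1$. For $b\ge m$ the sum has absolute value at most $2m4^{-m}$. Thus

$$\Big|\sum_{i=0}^ma_ip_i^{\,b}\Big|\le2^{-m}\qquad\text{for every integer }b\ge0. \tag{C.2}$$

**Hiding one interaction.** Let $\gamma_p$ be the law of a random subset $S$ of $[d]$ that omits each element independently with probability $p$. For $U\subseteq J_2$ with $|U|=j$, let $\gamma_{p,U}$ be the law of $S\setminus U$. Then
$$P_{\gamma_{p,U}}(T)=p^{\,|(T\cup U)^c|}.$$
The law $\gamma_{0,U}$ is the unit mass at $U^c$. For $p>0$ we have $\gamma_{p,U}\le p^{-j}\gamma_p$.

Put $\alpha=\frac12(4m^2)^{-j}$, and define
$$u=\sum_{i=1}^m\gamma_{p_i},\qquad u^U=\sum_{i=1}^m\big(\gamma_{p_i}+\alpha a_i\gamma_{p_i,U}\big).$$
Then $0\le u^U\le2u$. By (C.2), the functions $P_u$ and $P_{u^U+\alpha\gamma_{0,U}}$ differ by at most $2^{-m}$.

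Modify $u$ and $u^U$ in four steps:

1. Delete from both all mass on sets containing $J_1$. This removes at most $2me^{-n/(4m^2)}$ from each.
2. Add to both a mass $1/n$ at each set $[d]\setminus\{i\}$, $i\in J_1$.
3. Add to $u^U$ a mass $\alpha$ at $U^c$.
4. Divide both by $400m$.

Call the results $v$ and $v^U$. They are admissible, since their masses before the last step are at most $2m+2$. For large $d$,
$$|P_v-P_{v^U}|\le2^{-m}+e^{-n/(4m^2)}\le2d^{-6j}.$$

The maximal sets in the support of $v^U$ are $U^c$ and the $n$ sets $[d]\setminus\{i\}$, $i\in J_1$. Since $(4m^2)^j\le d^{4+o(1)}$, each has mass at least $2d^{-5}$ for large $d$. By (C.1), $f_{v^U}$ belongs to the class in the theorem with probability at least $0.98$.

**Conclusion.** Suppose $Q\le d^{j/2}$. Choose $M$ large enough for all $U$ simultaneously. The vector $v$ does not depend on $U$, so there is a $U$ for which the algorithm, run on $f_v$, lists $U^c$ with probability at most $Q/\binom nj=o(1)$.

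By Lemma 4, when run on $f_{v^U}$ it lists $U^c$ with probability at most $o(1)+3\sqrt2\,Qd^{-3j}=o(1)$. Its guarantee requires this probability to be at least $0.98\cdot\frac34$, which is a contradiction. ∎
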